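\documentclass{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\newcommand{\GO}{{\cal O}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Mat}{{\cal M}}
\newcommand{\PP}{{\cal P}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{Limits of Early Termination\\ for the Integer Characteristic Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how early the Chinese remaindering of an integer characteristic
polynomial can be stopped. Let $H=(\sqrt n\,B)^n$ be Hadamard's bound. We
first show that, for fixed $\varepsilon>0$ and $C$ and for large $n$, every
positive integer $N\le H^{1-\varepsilon}$ with no prime factor above $(nB)^C$
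occurs in a characteristic polynomial $X^n-NX^{n-K}$ of an $n\times n$ integer
matrix with entries in $[-B,B]$. This holds for every $B\ge1$, and the
exponent $1$ is optimal. It follows that, for primes of this size, testing all
$n$ coefficients is in the worst case asymptotically no safer than testing one
integer, which settles a point left open by Dumas, Pernet and Wan. It also
follows that an error-free method that sees only residues modulo such primes
needs a total modulus $H^{1-o(1)}$, even when the answer is $X^n$. We then show
that matrices with real eigenvalues behave in the opposite way: about
$2\log_2(nB)$ spare bits in the modulus certify the result.
\end{abstract}

\section{Introduction}

The characteristic polynomial $\chi_A$ of a dense integer matrix is commonly
computed modulo many word-size primes and recovered by Chinese remaindering.
The running time is then governed by the number of primes. If $A$ has order
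$n$ and entries bounded by $B$, the coefficients of $\chi_A$ are at most
$H^{1+o(1)}$ in absolute value, where $H=(\sqrt n\,B)^n$. Explicit bounds are
given in \cite{GG}, \cite[Lemma 4.1]{DPW} and \cite{Dum}.

The coefficients are often much smaller. Dumas, Pernet and Wan
\cite[\S4.2]{DPW} therefore stop when a new random prime leaves the
reconstructed polynomial unchanged (see also \cite{DSV,Kal,DGR}). They bound the
risk of this test by \cite[Lemma 3.1]{DSV}, which counts the prime factors of
a single integer. They point out that the test involves $n$ coefficients and
does far better in practice, but leave open whether this yields a tighter
bound.

There is reason to expect a gain. Only $3^{n^2}$ matrices have entries in
$\{-1,0,1\}$. If the $n$ coefficients behaved like independent residues, a
modulus of $\GO(n)$ bits would separate all their characteristic polynomials,
whereas $H$ has $\frac n2\log_2n$ bits. Hadamard matrices do not rule this
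out. They show that a coefficient can be large, but to deceive the test one
needs a congruence on all the coefficients at once, modulo many different
primes.

In this article we show that there is no gain in the worst case, not even a
constant factor. For large $n$, and any $N\le H^{1-\varepsilon}$ whose prime
factors are polynomially bounded in $nB$, we construct a matrix with entries
bounded by $B$ and characteristic polynomial $X^n-NX^{n-K}$
(theorem~\ref{thm:main}). This matrix is nilpotent modulo exactly the primes
dividing $N$. Without any condition on the prime factors we reach every
$N\le H^{(1-\varepsilon)/2}$.

The closest earlier construction we know is due to Abrams, Landau, Pommersheim
and Srivastava \cite[Theorem 3.1]{ALPS}, and is also used in \cite{MS}. It
gives such binomials for all $N<B^{(n-1)/2}$ when $n$ is odd and $B\ge2$, and
for $N$ up to about $2^{n/4}$ with entries in $\{0,1\}$. Like the companion
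matrices of minimal height of \cite{CC}, it is based on Hessenberg matrices.
Their characteristic polynomials have coefficients at most $(4B)^n$, so they
cannot supply the factor $n^{n/2}$.

Section~\ref{sec:chains} obtains the factor $B^n$ of $H$ from the geometry of
numbers, and section~\ref{sec:had} obtains the factor $n^{n/2}$ from an affine
plane. Section~\ref{sec:crt} draws the consequences for deterministic and
probabilistic remaindering. It also shows that the $n$ coefficients do help
when the eigenvalues are real: early termination can then be made
deterministic. Our lower bounds concern methods that decide from $n$, $B$ and
residues of $\chi_A$. They say nothing about the cost of other algorithms.

Throughout, the \emph{height} $\|\cdot\|$ of a vector, matrix or polynomial is
the largest absolute value of its entries or coefficients. For an integer
$B\ge1$, $\Mat(n,B)$ is the set of $n\times n$ integer matrices of height at
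most $B$. A coefficient of $\chi_A$ is, up to sign, a sum of at most $2^n$
minors, so
\begin{equation}\label{eq:had}
\|\chi_A\|\le 2^nH=H^{1+o(1)}\qquad\text{for }A\in\Mat(n,B).
\end{equation}

\section{Chains of small matrices}\label{sec:chains}

A \emph{chain} is a sequence $P_0,\dots,P_{L-1}$ of integer matrices, where
$P_j$ is $w_j\times w_{j+1}$ and $w_L=w_0$. Its \emph{product} is
$\Pi=P_0\cdots P_{L-1}$, its \emph{width} is $\max w_j$, its \emph{height} is
$\max\|P_j\|$, and its \emph{size} is $w_0+\dots+w_{L-1}$. Its \emph{cyclic
matrix} $Z$ has the block $P_j$ in position $(j,\,j+1\bmod L)$ and zeros
elsewhere. The order of $Z$ is the size of the chain. The trace of $Z^i$ is
$L\tr\Pi^{i/L}$ if $L$ divides $i$, and $0$ otherwise. Hence
\begin{equation}\label{eq:cyc}
\det(I-zZ)=\det(I-z^L\Pi).
\end{equation}
Given $N$ and $R$, we look for a chain of height at most $R$ and of small size
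such that $\det(I-z\Pi)=1-Nz^d$ for some $d$.

\subsection{Horner's rule}

A first solution is to expand in base $R$, as is done in \cite{ALPS}.

\begin{lem}\label{lem:horner}
Let $R\ge2$ and $k\ge1$ be integers. A $d\times d$ integer matrix $P$ with
$\|P\|<R^k$ is the product of a chain of width at most $2d$, height at most
$R$ and size $d(2k-1)$.
\end{lem}
\begin{proof}
For $k=1$ take $P$ itself. Otherwise write $P=\sum_{i<k}R^iQ_i$ with
$\|Q_i\|<R$. Then
\[
P=\begin{bmatrix}Q_0&RI\end{bmatrix}
\begin{bmatrix}I&0\\Q_1&RI\end{bmatrix}\cdots
\begin{bmatrix}I&0\\Q_{k-2}&RI\end{bmatrix}
\begin{bmatrix}I\\Q_{k-1}\end{bmatrix}.\qedhere
\]
\end{proof}

For example, \cite[\S4.3]{DPW} considers $n=5000$, $B=1000$ and the $38658$
primes between $2^{19}$ and $2^{20}$, and bounds the proportion of bad primes
by about $0.1153$. Each of these primes that is below $10^6$ is the product of
a chain of size $3$ and height at most $1000$. Concatenate $1666$ such chains
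and pad the cyclic matrix with zeros. The result lies in $\Mat(5000,1000)$ and
is not nilpotent, but it is nilpotent modulo more than $4.3\%$ of the primes.

With $d=1$, lemma~\ref{lem:horner} produces any $N\ge1$ in size at most
$2\log_RN+1$. Half of the coordinates only carry a copy of the input. We now
remove this loss when the prime factors of $N$ are small.

\subsection{Round lattices}

The idea is to distribute the primes over the diagonal of a $d\times d$
matrix. Inserting them gradually gives a decreasing sequence of rectangular
lattices, and the changes of basis along this sequence form a chain. The
standard bases are wasteful, since each prime falls on a single coordinate. We
use instead bases that are reduced for a random, very skew norm.

Fix an integer $d\ge2$ and a real $y\ge2$, and put $T=y^4$. For
$\alpha\in[1,2]^d$ define the norm
\[
\nu(x)=\max\bigl(\|x\|,\;T^d\,|\alpha\cdot x|\bigr),\qquad x\in\R^d .
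\]
A vector $a$ of $d$ positive integers is \emph{balanced} if
$\max a_i\le y\min a_i$. Let $g=(a_1\cdots a_d)^{1/d}$. The lattice
$\Lambda=\diag(a)\Z^d$ is \emph{round} if $\nu(x)>Tg/6$ for every nonzero
$x\in\Lambda$. The next lemma is an averaging argument of Minkowski--Hlawka
type.

\begin{lem}\label{lem:round}
If $a$ is balanced and $\alpha$ is uniform in $[1,2]^d$, the probability that
$\Lambda$ is not round is at most $2^{3-d}+3^d/y$.
\end{lem}
\begin{proof}
We work in $\Lambda/g$, whose sides $a_i/g$ lie in $[1/y,y]$ and have product
$1$. Let $x\ne0$. Varying only a coordinate $\alpha_i$ for which
$|x_i|=\|x\|$, we get
\[
\Pr\bigl[\,T^d|\alpha\cdot x|\le T/6\,\bigr]\le\frac{T^{1-d}}{3\|x\|}.
\]
It remains to sum $1/\|x\|$ over the lattice points with $0<\|x\|\le T/6$.
For $u\ge y$, at most $\prod_i(2ug/a_i+1)\le(3u)^d$ points have $\|x\|\le u$.
Every nonzero point has $\|x\|\ge1/y$, so those with $\|x\|\le y$ contribute
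at most $3^dy^{d+1}$. The others lie in shells $u/2<\|x\|\le u$ with
$u=2^{-i}T/6\ge y$ and $i\ge0$. Each shell contributes at most
$2\cdot3^du^{d-1}$, and together they contribute at most
$4\cdot3^d(T/6)^{d-1}$. The probability is therefore at most
$3^{d-1}y^{5-3d}+2^{3-d}$, and $5-3d\le-1$.
\end{proof}

We need two classical facts on the successive minima
$\lambda_1\le\dots\le\lambda_d$ of a lattice for a norm with unit ball
$\cal B$ \cite[Chapters V and VIII]{Cas}. One is Minkowski's inequality
$\lambda_1\cdots\lambda_d\,\mathrm{vol}({\cal B})\le2^d\det\Lambda$. The other
is that the lattice has a basis of vectors of norm at most $d\lambda_d$.

\begin{lem}\label{lem:basis}
There is $\kappa\ge1$, depending only on $d$, such that every round lattice
has a basis matrix $W$ whose columns have norm $\nu$ at most $\kappa Tg$, and
which satisfies $\|W^{-1}x\|\le\kappa\,\nu(x)/(Tg)$ for all $x\in\R^d$.
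\end{lem}
\begin{proof}
For fixed $x_1,\dots,x_{d-1}$, the condition $|\alpha\cdot x|\le T^{-d}$
confines $x_d$ to an interval of length between $T^{-d}$ and $2T^{-d}$. This
interval lies in $[-1,1]$ if $|x_i|\le1/(4d)$ for all $i<d$. Hence
\[
(2d)^{1-d}\,T^{-d}\le\mathrm{vol}({\cal B})\le2^d\,T^{-d}.
\]
Since $\det\Lambda=g^d$ and $\lambda_1>Tg/6$, Minkowski's inequality gives
$\lambda_d\le(24d)^dTg$. So there is a basis $W$ with norms at most
$\kappa_1Tg$, where $\kappa_1=d(24d)^d$.

If $v_1,\dots,v_d\in\cal B$, the convex hull of the $\pm v_i$ lies in $\cal B$
and has volume $2^d|\det(v_1,\dots,v_d)|/d!$. By homogeneity,
$|\det(v_1,\dots,v_d)|\le d!\,T^{-d}\prod\nu(v_i)$ for all vectors $v_i$.
Cramer's rule now gives
\[
\|W^{-1}x\|\le\frac{d!\,T^{-d}(\kappa_1Tg)^{d-1}\nu(x)}{g^d}
=d!\,\kappa_1^{d-1}\,\frac{\nu(x)}{Tg}.
\]
Take $\kappa=d!\,\kappa_1^{d-1}$.
\end{proof}

\subsection{Removing the factor two}

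\begin{thm}\label{thm:chain}
For all $\delta\in(0,1)$ and $\Gamma\ge1$ there are constants $d$, $R_0$ and
$s_0$ with the following property. Let $R\ge R_0$ and $N\ge1$ be integers, and
suppose that no prime factor of $N$ exceeds $R^\Gamma$. Then there is a chain
of width at most $2d$, height at most $R$ and size at most
$(1+\delta)\log_RN+s_0$ whose product satisfies $\det(I-z\Pi)=1-Nz^d$.
\end{thm}
\begin{proof}
Put $\eta=\delta/5$ and choose $d\ge\Gamma/\eta$ with $2^{3-d}\le\eta/2$. Put
$y=R^\Gamma$ and $G=R^{1-\eta}$. Choose $R_0$ so that $3^d/y\le\eta/2$,
$\kappa^2<R^\eta$ and $2\kappa<R$ for all $R\ge R_0$.

Start from $a=(1,\dots,1)$. Run through the prime factors of $N$, with
multiplicity, and multiply a smallest coordinate of $a$ by each in turn. The
vector stays balanced. Cut the list of primes greedily into $L$ consecutive
groups of product at most $G^d$, which is possible as
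$y\le R^{\eta d}\le G^d$. Every group but the last has product greater than
$G^d/y\ge R^{(1-2\eta)d}$, so
\begin{equation}\label{eq:L}
L\le1+\frac{\log_RN}{(1-2\eta)d}.
\end{equation}
Let $\Lambda_j$ and $g_j$ be the lattice and the geometric mean after $j$
groups. Then $\Z^d=\Lambda_0\supseteq\dots\supseteq\Lambda_L$ and
$g_j\le Gg_{j-1}$. Let $\Pi=\diag(a)S$, where $a$ is the final vector and $S$
is the permutation matrix of a $d$-cycle. We have $\det(I-z\Pi)=1-Nz^d$. The
columns of $\Pi$ lie in $\Lambda_L$ and have norm $\nu$ at most $2T^dyg_L$.

By lemma~\ref{lem:round} we can fix $\alpha$ so that the number $b$ of
lattices $\Lambda_j$ that are not round is at most $\eta(L+1)<L+1$. Let
$j_0<\dots<j_e$ be the other indices, so that $e=L-b$. Let $W_0,\dots,W_e$ be
the corresponding bases from lemma~\ref{lem:basis}, and write
\[
\Pi=W_0\,(W_0^{-1}W_1)\cdots(W_{e-1}^{-1}W_e)\,(W_e^{-1}\Pi).
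\]
The lattices are nested, so these $e+2$ factors are integer matrices. With
$k_0=\lceil4\Gamma d\rceil+1$, lemma~\ref{lem:basis} gives
\begin{align*}
\|W_0\|&\le\kappa TG^{j_0}<R^{\,j_0+k_0},\\
\|W_{i-1}^{-1}W_i\|&\le\kappa^2G^{j_i-j_{i-1}}<R^{\,j_i-j_{i-1}},\\
\|W_e^{-1}\Pi\|&\le2\kappa yT^{d-1}G^{L-j_e}<R^{\,L-j_e+k_0}.
\end{align*}
The exponents of $R$ add up to $L+2k_0$. Apply lemma~\ref{lem:horner} to each
factor and concatenate the chains. The total size is
\[
d\bigl(2(L+2k_0)-(e+2)\bigr)\le d(L+b+4k_0)\le d\bigl((1+\eta)L+4k_0+1\bigr).
\]
By \eqref{eq:L} and $(1+\eta)/(1-2\eta)\le1+5\eta$, this is at most
$(1+\delta)\log_RN+d(4k_0+3)$.
\end{proof}

\section{Toward Hadamard's bound}\label{sec:had}

The cyclic matrix of a chain of bounded width is very sparse. We now trade
this sparsity for height. We divide the height by almost $\sqrt n$ while
adding only a small fraction of new rows and columns.

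\subsection{Large diagonal entries}

A diagonal matrix with large entries differs from a matrix with small entries
by a matrix of low rank. The following lemma is a weighted form of the usual
Gram identity for the incidence matrix of a net (see e.g.\ \cite{Bose}).

\begin{lem}\label{lem:diag}
Let $q$ be a prime and $1\le r\le q$. Let $\Delta$ be a diagonal integer
matrix of order at most $q^2$ with $\|\Delta\|\le rB$. Then $\Delta=E+UV$,
where $E$ and $U$ are integer matrices of height at most $B$, and $V$ has $rq$
rows and entries in $\{0,1\}$.
\end{lem}
\begin{proof}
Identify the indices with distinct points of the plane $\mathbb F_q^2$, and
consider the $rq$ lines of slopes $0,\dots,r-1$. Write
$\Delta_{ii}=\sum_{\mu<r}x_{i\mu}$ with integers $|x_{i\mu}|\le B$. If the
point $i$ lies on the line $\ell$ of slope $\mu$, put $U_{i\ell}=x_{i\mu}$ and
$V_{\ell i}=1$. All other entries are zero. A point lies on one line of each
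slope, so $(UV)_{ii}=\Delta_{ii}$. Two points share at most one line, so the
other entries of $UV$ are bounded by $B$. Take $E=\Delta-UV$.
\end{proof}

\subsection{Matrices with few rows}

To handle the part of low rank, we use the fact that a Hadamard matrix of
order $h$ multiplies lengths by $\sqrt h$.

\begin{lem}\label{lem:amp}
Let $h$ be a power of two and let $c\ge2$ be even. Let $F$ be an integer
matrix with at most $h$ rows and $\|F\|\le(B/2)^c\,h^{c/2-1}$. Then
$F=F_1\cdots F_c$, where the $F_i$ are integer matrices of height at most $B$,
each with at most $ch\log_2(2h)$ rows.
\end{lem}
\begin{proof}
We may suppose that $F$ has $h$ rows, by adding zero rows and deleting the
corresponding rows of $F_1$ at the end. Let $\beta$ be the power of two with
$B/2<\beta\le B$. Put $\gamma=\max(\beta,2)$, $e=c/2-1$ and
$J=c+e\log_2h\le c\log_2(2h)$. The numbers
\[
u_j=\max\bigl(1,\;\beta^{c-1}h^e/\gamma^j\bigr),\qquad 0\le j<J,
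\]
are powers of two, with $u_{j-1}/u_j\le\gamma$, $u_{J-1}=1$ and
$\|F\|<\beta u_0$. Expanding the entries in this mixed radix gives
$F=\sum_ju_jQ_j$ with $\|Q_j\|\le\gamma-1\le B$.

Fix $j$. As $u_j$ divides $\beta^{c-1}h^e$, we can write
$u_j=\beta_1\cdots\beta_{c-1}h_1\cdots h_e$ with $\beta_i\mid\beta$ and
$h_i\mid h$. Let $S_i$ be the direct sum of $h/h_i$ copies of Sylvester's
symmetric Hadamard matrix of order $h_i$, so that $S_i^2=h_iI$. Then
\[
u_jQ_j=(\beta_1I)\,(\beta_2S_1)(\beta_3S_1)\cdots
(\beta_{c-2}S_e)(\beta_{c-1}S_e)\,Q_j
\]
is a product of $c$ matrices of height at most $B$. To add the $J$ products,
arrange their first factors in a block row, their last factors in a block
column, and their other factors in block diagonal matrices.
\end{proof}

\subsection{Height reduction algorithm}

Lemma~\ref{lem:diag} will split the cyclic matrix as $Z=E+UV$. In the
iteration $x_{i+1}=Zx_i$, the term $Ex_i$ takes one product by a small matrix
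but $UVx_i$ takes two, so it would arrive one step late. The idea, reminiscent
of predictors for delay systems, is to compute $Vx_i$ in advance as
$VZ^cx_{i-c}$. Lemma~\ref{lem:amp} does this in $c$ steps. The modified
recurrence could have new nonzero eigenvalues. We prevent this by inserting
runs of $c$ identity matrices in the chain.

\begin{algorithm}[htbp]
\caption{\texttt{Reduce}: height reduction}\label{alg:reduce}
\begin{algorithmic}[1]
\REQUIRE $n$, $B$, $\delta$, $w$, and a chain of width at most $w$, size at
most $(1-\delta)n$ and height at most $rB$, where
$r=\lfloor n^{1/2-\delta}\rfloor$
\ENSURE a matrix $A\in\Mat(n,B)$
\STATE $c=2\lceil1/\delta\rceil$, $m=\lceil4cw/\delta\rceil$
\STATE Append fewer than $m$ identity matrices to make the length a multiple
of $m$. Then insert $c$ identity matrices after each group of $m$ matrices.
\STATE Let $Z$ be the cyclic matrix of the new chain.
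\STATE Write $Z=E+UV$ by lemma~\ref{lem:diag}, as described below.
\STATE Write $VZ^c=F_1\cdots F_c$ by lemma~\ref{lem:amp}.
\STATE Return the following matrix, padded with zeros to order $n$:
\[
\begin{bmatrix}
E&U&&&\\
&0&F_1&&\\
&&\ddots&\ddots&\\
&&&0&F_{c-1}\\
F_c&&&&0
\end{bmatrix}
\]
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:reduce}
Let $w\ge1$ and $\delta\in(0,\frac12)$, and let $n$ be large enough in terms
of $w$ and $\delta$. For every $B\ge1$ and every chain meeting its
requirements, algorithm~\ref{alg:reduce} returns $A\in\Mat(n,B)$ such that
$\det(I-zA)=\det(I-z^L\Pi)$ for some $L\ge1$, where $\Pi$ is the product of
the chain.
\end{thm}
\begin{proof}
Let $P_0,\dots,P_{L-1}$ be the chain after step 2. Its product is still $\Pi$.
The original length was at most $n$, so the size has grown by at most
$w(m+c(n/m+1))\le\delta n/2$. Thus $Z$ has order at most $(1-\delta/2)n$.

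Give $P_j$, and the row and column indices of the $j$th block of $Z$, the
\emph{phase} $j\bmod(m+c)\in\{0,\dots,m+c-1\}$. The $P_j$ of phase at least
$m$ are identity matrices. Say that a matrix has \emph{shift} $i$ if, at each
nonzero entry, the phase of the column is that of the row plus $i$, modulo
$m+c$. Since $m+c$ divides $L$, the matrix $Z$ has shift $1$.

\emph{Step 4.} Take a prime $q\in[\sqrt n,2\sqrt n]$. Fix $\phi<m$ and
$a,b\le w$, and consider the $(a,b)$ entries of all the $P_j$ of phase $\phi$
that have such an entry. The rows and columns of $Z$ through these entries
define a diagonal submatrix of order at most $n\le q^2$. Different triples
$(\phi,a,b)$ give submatrices with no position in common. Outside these
submatrices, the entries of $Z$ are $0$ or $1$, and we copy them into $E$.
Apply lemma~\ref{lem:diag} to each submatrix, using separate columns of $U$
and rows of $V$ for each. We get $Z=E+UV$ with $\|E\|,\|U\|\le B$, where $V$
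has entries in $\{0,1\}$ and at most $mw^2rq\le2mw^2n^{1-\delta}$ rows.
Moreover $Y=UV$ has shift $1$, and its nonzero rows have phase less than $m$.

\emph{Step 5.} Let $h$ be the least power of two with
$h\ge2mw^2n^{1-\delta}$. The absolute values in a column of $Z$ add up to at
most $wrB$, so $\|VZ^c\|\le(wrB)^c$. Since $c\delta\ge2$,
\[
\frac{h^{c/2-1}}{r^c}\ge n^{(1-\delta)(c/2-1)-c(1/2-\delta)}
=n^{c\delta/2-1+\delta}\ge n^\delta\ge(2w)^c
\]
for large $n$. Hence lemma~\ref{lem:amp} applies.

\emph{Step 6.} The $F_i$ have $\GO(n^{1-\delta}\log n)$ rows in all, with a
constant independent of $B$. The block matrix therefore has order at most $n$,
and $A\in\Mat(n,B)$. Deleting the first block row and column of $I-zA$ leaves
a unit triangular matrix. Taking its Schur complement gives
\[
\det(I-zA)=\det(I-zE-z^{c+1}UF_1\cdots F_c)=\det(I-zE-z^{c+1}YZ^c).
\]
As $E=Z-Y$, the last matrix equals
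\[
I-zZ+zY(I-z^cZ^c)=\Bigl(I+\sum_{i=0}^{c-1}z^{i+1}YZ^i\Bigr)(I-zZ).
\]
Now $YZ^i$ has shift $i+1$, and each of its nonzero rows has a phase
$\phi\le m-1$. For $i<c$ we have $\phi<\phi+i+1\le m+c-1$, so no reduction
modulo $m+c$ takes place. When the indices are sorted by phase, the first
factor is thus unit upper triangular. Therefore $\det(I-zA)=\det(I-zZ)$, and
\eqref{eq:cyc} concludes the proof.
\end{proof}

\subsection{Prescribing the characteristic polynomial}

\begin{thm}\label{thm:main}
For all $\varepsilon\in(0,1)$ and $C\ge1$ there is $n_0$ such that the
following holds for all $n\ge n_0$ and $B\ge1$. Let $N$ be a positive integer,
and suppose that either
\begin{itemize}
\item[(a)] $N\le H^{1-\varepsilon}$ and no prime factor of $N$ exceeds
$(nB)^C$, or
\item[(b)] $N\le H^{(1-\varepsilon)/2}$.
\end{itemize}
Then there are $A\in\Mat(n,B)$ and $K\in\{1,\dots,n\}$ such that
$\chi_A=X^n-NX^{n-K}$.
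\end{thm}
\begin{proof}
Let $\delta=\varepsilon/6$ and $R=\lfloor n^{1/2-\delta}\rfloor B$. For large
$n$ we have $R\ge(\sqrt n\,B)^{1-3\delta}\ge(nB)^{1/4}$, and so
\[
\log_RH^{1-\varepsilon}\le\frac{1-6\delta}{1-3\delta}\,n\le(1-3\delta)n.
\]
In case (a), theorem~\ref{thm:chain} with $\Gamma=4C$ gives a chain of size at
most $(1+\delta)(1-3\delta)n+s_0$. In case (b), lemma~\ref{lem:horner} with
$d=1$ gives one of size at most $(1-3\delta)n+1$. In both cases the size is at
most $(1-\delta)n$ for large $n$, the height is at most $R$, the width is
bounded in terms of $\varepsilon$ and $C$, and $\det(I-z\Pi)=1-Nz^d$.
Theorem~\ref{thm:reduce} gives $A\in\Mat(n,B)$ with $\det(I-zA)=1-Nz^{dL}$.
Take $K=dL$.
\end{proof}

By \eqref{eq:had}, the exponent $1-\varepsilon$ in (a) cannot be replaced by
any constant greater than $1$.

\section{Chinese remaindering}\label{sec:crt}

In sections \ref{ssec:det} to \ref{ssec:whole}, $C\ge1$ and
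$\varepsilon\in(0,1)$ are fixed and $n$ tends to infinity. All estimates are
uniform in $B$ and in the choice of the primes.

\subsection{Deterministic: the size of the modulus}\label{ssec:det}

Consider a procedure that is given $n$ and $B$, and that learns about $A$ only
by asking for $\chi_A$ modulo integers of its choice. The choices may be
adaptive or random. By \eqref{eq:had} it can stop once the least common
multiple of its moduli exceeds $2^{n+1}H$.

\begin{cor}\label{cor:det}
Suppose that such a procedure never gives a wrong answer on $\Mat(n,B)$, and
that its moduli have no prime factor above $(nB)^C$. For large $n$, whenever
it answers $X^n$, the least common multiple of the moduli it has used exceeds
$H^{1-\varepsilon}$.
\end{cor}
\begin{proof}
Otherwise apply theorem~\ref{thm:main}(a) to this least common multiple $N$.
The resulting matrix gives the same replies as a nilpotent one. The same run is
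therefore possible on it, and its answer is wrong.
\end{proof}

\subsection{Probabilistic: a single test}\label{ssec:one}

As in \cite[\S4.3]{DPW}, the primes are drawn from a set $\PP$ contained in an
interval $(l,2l)$, where $l\ge2$. We put
\[
D=\log_l(2^{n+1}H),\qquad\theta=D/|\PP|,
\]
and we assume
\begin{equation}\label{eq:pool}
2l\le(nB)^C,\qquad\theta\le1/2.
\end{equation}
Let $f\ne\chi_A$ be an integer polynomial with $\|f\|\le2^nH$. A prime
$p\in\PP$ is \emph{bad} for $f$ if $f\equiv\chi_A\pmod p$. A bad prime divides
a fixed nonzero coefficient of $f-\chi_A$, so there are at most $D$ of them.
This is the argument of \cite{DSV} and \cite[Lemma 4.2]{DPW}, and it uses only
one coefficient. The other coefficients cannot improve it.

\begin{cor}\label{cor:bad}
Assume \eqref{eq:pool} and let $n$ be large. For every $S\subseteq\PP$ with
$|S|\le(1-\varepsilon)D$ there is $A\in\Mat(n,B)$ such that $\chi_A\ne X^n$
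and the bad primes for $X^n$ are exactly those of $S$.
\end{cor}
\begin{proof}
We have $l\ge|\PP|\ge2D\ge n/C$, so $l$ and $D$ tend to infinity. Hence
$D=(1+o(1))\log_{2l}H$. The product $N$ of the primes of $S$ is then at most
$(2l)^{(1-\varepsilon)D}\le H^{1-\varepsilon/2}$, and
theorem~\ref{thm:main}(a) applies.
\end{proof}

In particular, fix any $k$ primes of $\PP$ for the reconstruction, with
$1\le k\le(1-\varepsilon)D$, and include them in $S$. In the worst case, the
number of further primes that confirm a wrong polynomial lies between
$\lfloor(1-\varepsilon)D\rfloor-k$ and $D-k$.

\subsection{Probabilistic: the whole algorithm}\label{ssec:whole}

Algorithm~\ref{alg:et} is early termination with $t$ confirmations, all primes
being random. The case $t=1$ corresponds to \texttt{ILUK-prob} in \cite{DPW},
and larger values of $t$ to \texttt{ILUK-QD}. Let $\Err_t$ be its largest
probability of error over $A\in\Mat(n,B)$.

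\begin{algorithm}[htbp]
\caption{\texttt{ET}: early termination \cite{DSV,DPW,DGR}}\label{alg:et}
\begin{algorithmic}[1]
\REQUIRE $A\in\Mat(n,B)$, the set $\PP$, an integer $t\ge1$
\ENSURE a candidate for $\chi_A$
\FOR{$k=1,2,\dots$}
\STATE Draw $p_k$ uniformly among the unused primes of $\PP$, and let
$M_k=p_1\cdots p_k$.
\STATE Compute $f_k\equiv\chi_A\pmod{M_k}$ with $\|f_k\|<M_k/2$.
\STATE If $k>t$ and $f_k=f_{k-t}$, return $f_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A given wrong candidate survives $t$ tests with probability at most
$\theta^t$. But the algorithm may meet up to $D$ wrong candidates, so this only
gives $\Err_t\le D\theta^t$. Part (iii) below removes the factor $D$ when
$t\ge3$ and $\theta$ stays bounded away from $0$.

\begin{thm}\label{thm:err}
Fix $t\ge1$ and assume \eqref{eq:pool}. For large $n$:
\begin{itemize}
\item[(i)] $\Err_t\ge(1-o(1))\,\theta^{t+1}$;
\item[(ii)] $\Err_1\ge D/(7l)$;
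\item[(iii)] $\Err_t\le(1+6\theta)\,\theta^t+D\,(32\tau/|\PP|)^{t/2}$, where
$\tau=\lceil\log_2D\rceil+2$. The last term is $o(1)$ if $t\ge3$.
\end{itemize}
\end{thm}
\begin{proof}
(i) Apply corollary~\ref{cor:bad} with $|S|=\lfloor(1-\varepsilon)D\rfloor$.
If $p_1,\dots,p_{t+1}\in S$, the algorithm wrongly returns $X^n$. This has
probability at least $((|S|-t)/|\PP|)^{t+1}$, and $\varepsilon$ is arbitrary.

(ii) Let $N$ be a uniform integer in $[1,H^{2/5}]$, and take the matrix given
by theorem~\ref{thm:main}(b) with $\varepsilon=1/5$. Fix the sequence of
primes, and let $k=\lfloor D/3\rfloor$. Then $M_k\le H^{1/3+o(1)}$ and
$l\le H^{o(1)}$. So $N>M_k$ except with probability $o(1/l)$, and
$-N\bmod M_k$ is within statistical distance $o(1/l)$ of a uniform residue.

Write the symmetric residue of $-N$ as $\sum_{i=1}^kx_iM_{i-1}$, with $M_0=1$
and $|x_i|<p_i/2$. For $i\ge2$ we have $f_i=f_{i-1}$ exactly when $x_i=0$. The
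digits of a uniform residue are independent and uniform. For such a residue,
one of $x_2,\dots,x_k$ vanishes with probability at least
\[
1-\Bigl(1-\frac1{2l}\Bigr)^{k-1}\ge0.95\,\frac{k-1}{2l},
\]
since $(k-1)/(2l)\le1/12$. If such a digit vanishes and $N>M_k$, the output
has height less than $N$ and is wrong. So for every sequence of primes the
error probability over $N$ is at least $(0.95/6-o(1))D/l\ge D/(7l)$. By
averaging, some fixed $N$ has at least this error probability over the primes.

Part (iii) is proved in appendix~\ref{app:upper}.
\end{proof}

If $\PP$ consists of all the primes of $(l,2l)$, then $D/l\sim\theta/\ln l$ by
the prime number theorem. By (ii), the worst-case error of the algorithm with
one confirmation is then at least $(\frac17-o(1))\,\theta/\ln l$.

\subsection{Real eigenvalues: a certified stopping rule}

Our examples rely on a long run of zero coefficients followed by a huge one.
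This cannot happen when the eigenvalues are real, for instance when $A$ is
symmetric. It is known that two consecutive coefficients of a real-rooted
polynomial control the following ones \cite{GY,Tao}. We need a bound that is
linear in these two coefficients. It follows from the classical reduction by
differentiation used for Newton's inequalities.

\begin{lem}\label{lem:newton}
Let $A\in\Mat(n,B)$ have only real eigenvalues. Write
$\chi_A=\sum_{m=0}^nc_mX^{n-m}$ and put $c_{-1}=0$. Then
$|c_m|\le n^2B^2\max(|c_{m-1}|,|c_{m-2}|)$ for $1\le m\le n$.
\end{lem}
\begin{proof}
For $m=1$ this follows from $|\tr A|\le nB$. Let $m\ge2$ and $c_m\ne0$, and
write $c_j=(-1)^j\binom njs_j$. Up to a constant factor, the $(n-m)$th
derivative of $\chi_A$ is $\sum_{j\le m}(-1)^j\binom mjs_jX^{m-j}$. Its roots
$\mu_1,\dots,\mu_m$ are nonzero, and they are real by Rolle's theorem. We have
$|s_1|\le B$ and $n^2s_1^2-n(n-1)s_2=\tr A^2\le n^2B^2$. Since
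$(m-1)n\le m(n-1)$,
\[
\sum\mu_i^2=m^2s_1^2-m(m-1)s_2
\le m^2s_1^2+\frac{m(m-1)n}{n-1}(B^2-s_1^2)\le m^2B^2 .
\]
By the Cauchy--Schwarz inequality, and with $u=n-m+1\le n-1$,
\[
\frac1{B^2}\le\sum\mu_i^{-2}
=\frac{m^2s_{m-1}^2}{s_m^2}-\frac{m(m-1)s_{m-2}}{s_m}
=u^2\,\frac{c_{m-1}^2}{c_m^2}-u(u+1)\,\frac{c_{m-2}}{c_m}.
\]
If the claim were false, the right-hand side would be at most
$B^{-2}(n^{-2}+1-n^{-1})<B^{-2}$, a contradiction.
\end{proof}

\begin{thm}\label{thm:real}
Let $A\in\Mat(n,B)$ have only real eigenvalues. Let $f$ be a monic integer
polynomial of degree $n$ with $f\equiv\chi_A\pmod M$. If
$M>(n^2B^2+1)\|f\|$, then $f=\chi_A$. In particular, if $2l^t\ge n^2B^2+1$,
algorithm~\ref{alg:et} never returns a wrong answer on such a matrix, whichever
primes are drawn.
\end{thm}
\begin{proof}
Suppose that $c_0,\dots,c_{m-1}$ agree with the coefficients of $f$. By
lemma~\ref{lem:newton}, $|c_m|\le n^2B^2\|f\|$. So $c_m$ differs from the
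corresponding coefficient of $f$ by less than $M$, and the two are equal. The
first claim follows by induction. For the second, a returned polynomial
$f=f_k=f_{k-t}$ satisfies $M_k>l^tM_{k-t}>2l^t\|f\|$.
\end{proof}

One may therefore add primes in any fixed order until the inequality of the
theorem holds. This happens as soon as $M>(n^2B^2+1)\|\chi_A\|$, so the rule is
both deterministic and output sensitive. For $n=5000$, $B=1000$ and primes
above $2^{19}$, three confirmations give a proof. For general matrices with the
same parameters, \cite{DPW} uses $17$ extra primes and aims at an error
probability of $2^{-50}$.

The margin $n^2B^2$ is optimal up to a factor of about $4$. Indeed, let $n$ be
even and let $A$ be $B$ times the adjacency matrix of the complete bipartite
graph $K_{n/2,n/2}$. Then $\chi_A=X^n-MX^{n-2}$ with $M=n^2B^2/4$, which is
congruent to $f=X^n$ modulo $M$.

\section{Conclusion}

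We constructed integer matrices of bounded height whose characteristic
polynomial is a binomial with a prescribed coefficient. This coefficient can be
as large as $H^{1-\varepsilon}$ when its prime factors are polynomially bounded
in $nB$. For such primes, the number of moduli and the count of bad primes in
\cite{DPW} are thus optimal to first order among methods that look only at
residues. A better worst-case guarantee has to use more information about the
matrix, and knowing that its eigenvalues are real is enough.

Two gaps remain. For constant $\theta\le1/2$ and fixed $t\ge3$,
theorem~\ref{thm:err} places the error probability of the whole algorithm
between $\theta^{t+1}-o(1)$ and $(1+6\theta)\theta^t+o(1)$, and we have not
determined its exact value. Also, we do not know whether
theorem~\ref{thm:main}(a) holds without the condition on the prime factors
of~$N$.

\appendix
\section{On the error probability of early termination}\label{app:upper}

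We prove theorem~\ref{thm:err}(iii). The point is that few wrong candidates
can have many bad primes. This is the counting argument behind the Johnson
bound (see \cite{GRS} for the list decoding of Chinese remainder codes).

\begin{proof}
Let ${\cal E}_k$ be the event that $f_k\ne\chi_A$ and that
$p_{k+1},\dots,p_{k+t}$ are all bad for $f_k$. A wrong answer implies some
${\cal E}_k$. We always have $\|f_k\|\le\|\chi_A\|$, so a wrong $f_k$ has at
most $D$ bad primes. These include $p_1,\dots,p_k$, so only $k\le D$ matters.

Fix $k\le D$, let $j=\min(k,\tau)$, and condition on $p_1,\dots,p_{k-j}$. The
number of unused primes is $\rho=|\PP|-(k-j)\ge|\PP|/2\ge j$. Let $\cal F$ be
the set of wrong polynomials that $f_k$ can still equal. For $f\in\cal F$, let
$S_f$ be the set of unused primes that are bad for $f$. Then
\[
\sigma_f:=\frac{|S_f|}{\rho}\le\frac{D-(k-j)}{|\PP|-(k-j)}\le\theta .
\]
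The equality $f_k=f$ forces the next $j$ primes to lie in $S_f$. As the primes
are drawn without replacement,
\[
\Pr[f_k=f]\le\sigma_f^{\,j},\qquad
\Pr[{\cal E}_k\mid f_k=f]\le\sigma_f^{\,t}.
\]
In particular $\Pr[{\cal E}_1]\le\theta^t$.

Let $f\ne f'$ be in $\cal F$. Then $(f-f')/M_{k-j}$ is a nonzero integer
polynomial of height less than $(2l)^j\le l^{2j}$. It is divisible by every
prime of $S_f\cap S_{f'}$, so $|S_f\cap S_{f'}|<2j$. By inclusion and
exclusion, any $a$ members of $\cal F$ satisfy
\begin{equation}\label{eq:johnson}
\sum|S_f|\le\rho+a^2j .
\end{equation}
Call $f$ \emph{heavy} if $|S_f|\ge4\sqrt{j\rho}$. Suppose that there were
$a=\lceil\sqrt{\rho/j}\,\rceil\le2\sqrt{\rho/j}$ heavy polynomials. Then
\eqref{eq:johnson} would give $\rho\ge a(4\sqrt{j\rho}-aj)\ge2\rho$, which is
absurd. So there are fewer than $\sqrt{\rho/j}$ of them, and by
\eqref{eq:johnson} their $\sigma_f$ add up to at most $2$. They contribute at
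most $\sum\sigma_f^{\,j+t}\le2\theta^{j+t-1}$ to $\Pr[{\cal E}_k]$. Every other
$f$ has $\sigma_f^2\le16j/\rho\le32\tau/|\PP|$. Hence
\[
\Pr[{\cal E}_k]\le2\,\theta^{\min(k,\tau)+t-1}+(32\tau/|\PP|)^{t/2}.
\]
This bound does not depend on the conditioning, so it holds unconditionally.

We now sum over $2\le k\le D$. Since $\theta\le1/2$, the first terms add up to
at most $4\theta^{t+1}$ for $k\le\tau$, and to at most
$2D\theta^{\tau+t-1}\le2\theta^{t+1}$ for $k>\tau$. Adding
$\Pr[{\cal E}_1]$ gives the stated bound. Finally, $D\le|\PP|/2$ and
$\tau=\GO(\log|\PP|)$. For $t\ge3$ the last term is therefore
$\GO(|\PP|^{-1/2}\log^{3/2}|\PP|)$, which is $o(1)$.
\end{proof}

\end{document}
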